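\documentclass[3p]{elsarticle}
\usepackage{amsmath,amsfonts,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}
\biboptions{numbers,sort&compress}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newdefinition{example}{Example}
\newdefinition{remark}{Remark}
\newdefinition{definition}{Definition}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\row}{Row}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\col}{col}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\Cp}{\bar{\mathbb{C}}^+}
\newcommand{\ddt}{\tfrac{d}{dt}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\begin{frontmatter}

\title{How Many Sensors Does a Functional ODE Observer of a Descriptor System Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A functional ODE observer for a linear descriptor system must converge to a functional vector $z\in\R^r$, and its error must stay zero once it is zero. We ask how many sensors have to be added to a system for such an observer to exist, when each new sensor may measure any linear functional of the semistate. After discarding the part of $z$ that is a static function of the measured signals, we attach indices $d_1\le\dots\le d_r$ to the system. Let $j$ be the largest integer with $d_1+\dots+d_j\le r$. For every descriptor system, square or not, the least number of sensors is $r-j$ or $r-j+1$. It is $r-j$ if the pencil is regular and no sensors are preinstalled. For rational data, $j$ is computable in polynomial time, whereas with preinstalled sensors the exact number is NP-hard to compute. The bounds extend to the trade-off between sensors and additional estimated functionals. We obtain a closed formula for generic state-space systems with $p$ outputs and $n>r+2p$ states. For stable state-space systems, $\lceil n/4\rceil$ sensors always suffice, and this is sharp for even $n$.
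\end{abstract}

\end{frontmatter}

\section{Introduction}\label{intro}

Consider the linear time-invariant descriptor system
\begin{subequations}\label{sys}
\begin{eqnarray}
E\dot x(t)&=&Ax(t)+Bu(t),\\
y(t)&=&Cx(t),\\
z(t)&=&Kx(t),
\end{eqnarray}
\end{subequations}
with $E,A\in\R^{m\times n}$, $B\in\R^{m\times l}$, $C\in\R^{p\times n}$ and $K\in\R^{r\times n}$. The input $u$ and the output $y$ are measured, and the functional vector $z$ is to be estimated. Each row of $C$ is called a sensor. We allow $l=0$ and $p=0$, and the pencil $sE-A$ may be singular or rectangular.

Jaiswal, Berger and Tomar \cite{JBT} require two things of a functional ODE observer for \eqref{sys}. Its error has to tend to zero, and it has to vanish identically if it vanishes initially. The second requirement, the matching condition, distinguishes observers from asymptotic estimators. They give rank conditions under which an observer exists, extending \cite{Dar00,Dar12,JT22}. Systems that satisfy no such conditions can always be repaired by measuring the $r$ components of $z$. This leads to the question of the present paper: \emph{what is the least number of sensors whose addition makes a functional ODE observer possible?} For estimators of a generic state-space system the answer is at most one, since one sensor makes the system observable. With the matching condition the answer turns out to be very different.

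Two lines of earlier work are close to this question. The first keeps the sensors fixed and appends rows to $K$ until the conditions of Darouach \cite{Dar00} hold \cite{FTJ10}. For state-space systems, Fernando \cite{Fer26a,Fer26b} has recently described the smallest augmentations satisfying the algebraic part of these conditions and determined the least order with arbitrarily assignable poles. Unknown inputs are treated in \cite{Dar26}. The second line minimizes the number of sensors, but asks only for functional observability \cite{Mon22,ZFD25}. In particular, Zhang, Fernando and Darouach \cite{ZFD25} show that selection from a prescribed list is NP-hard and give a closed form for freely designed sensors when $A$ is diagonalizable. Those counts take neither the matching condition nor the observer order into account. We know of no earlier determination of the number considered here, even for $E=I$.

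The new sensors are arbitrary linear functionals of $x$ throughout. We normalize $z$ so that no nonzero combination of its components is a static function of $u$ and $y$. The contributions are the following.
\begin{enumerate}[1)]
\item For every system \eqref{sys}, we characterize the least number of sensors and determine it to within one by explicit indices (Theorem~\ref{thm:main}). The index formula is exact if $\col(sE-A,C)$ has full row rank, for instance if the pencil is regular and $p=0$. The proof constructs the sensors and the observer. It also covers the case in which a given number of rows may be appended to $K$, and so connects the two lines of work above.
\item For $E=I$ and $p=0$, at most $\lceil r(n-r)/n\rceil+\mu$ sensors are needed, where $\mu$ is the largest geometric multiplicity of an eigenvalue of $A$ in the closed right half-plane. For generic state-space systems with $n>r+2p$ we find the exact number. When $n\ge(r+1)(r+p)$ it equals $r$, so nothing is cheaper than measuring $z$ (Theorem~\ref{thm:ss}).
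\item For rational data and unchanged $K$, the index formula can be evaluated in polynomial time. Its additive error of one cannot be removed by a polynomial-time algorithm unless $\mathrm{P}=\mathrm{NP}$ (Theorem~\ref{thm:hard}). This part uses L\"ofberg's theorem on static output feedback \cite{Lof26}.
\end{enumerate}

We write $\col(M_1,M_2)$ for the matrix with $M_1$ stacked on $M_2$, $\row(M)$ for the row space of $M$, and $\mathbf e_i$ for the $i$th unit row. The closed right half-plane is $\Cp$, and $\Lambda=\Cp\cup\{\infty\}$. A square matrix or a polynomial is stable if it has no eigenvalue or root in $\Cp$. The rank of a polynomial or rational matrix is taken over $\R(s)$. Smooth means infinitely differentiable. A property is generic if it holds on a nonempty Zariski open set.

\section{Preliminaries and problem statement}\label{sec:prelim}

As in \cite{JBT}, a solution of \eqref{sys} is a locally integrable tuple $(x,u,y,z)$ on $\R$ such that $Ex$ is locally absolutely continuous and \eqref{sys} holds almost everywhere. Put $v=\col(u,y)$ and $\zeta=\col(z,v)$. The candidate observers are the systems
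\begin{equation}\label{obs}
\dot w(t)=Nw(t)+Hv(t),\qquad \hat z(t)=Rw(t)+Mv(t).
\end{equation}

\begin{definition}[\cite{JBT}]\label{def:obs}
System \eqref{obs} is a functional ODE observer for \eqref{sys} if, for every solution of \eqref{sys} and every corresponding solution $w$ of \eqref{obs}, the error $e=\hat z-z$ has the following properties:
\begin{enumerate}[(a)]
\item the essential supremum of $\|e\|$ on $[t,\infty)$ tends to zero as $t\to\infty$;
\item if $e(0)=0$, then $e=0$ almost everywhere.
\end{enumerate}
\end{definition}

In (b), $e(0)$ is the value of the continuous representative of $e$. Such a representative exists for all observers constructed below, and our lower bounds use smooth solutions only. In \cite{JBT} the order of \eqref{obs} is at most $r$. By Lemma~\ref{lm:obs} below, this restriction does not affect existence.

Given $C_+\in\R^{\sigma\times n}$ and $K_+\in\R^{\alpha\times n}$, the \emph{extended system} is \eqref{sys} with the output $\col(y,y_+)$ and the functional vector $\col(z,z_+)$, where $y_+=C_+x$ and $z_+=K_+x$.

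\begin{definition}
For an integer $\alpha\ge0$, let $\sigma(\alpha)$ be the least $\sigma$ for which $C_+\in\R^{\sigma\times n}$ and $K_+\in\R^{\alpha\times n}$ can be chosen so that the extended system has a functional ODE observer.
\end{definition}

The question of the introduction asks for $\sigma(0)$. The choice $C_+=K$, $K_+=0$ shows that $\sigma(\alpha)\le r$.

We need three standard facts about polynomial matrices. A family of polynomial rows is \emph{row reduced} if its leading coefficient vectors are linearly independent.

\begin{lemma}\label{lm:std}
\begin{enumerate}[(i)]
\item \cite{Obe90,PW98} Let $P$ be a real polynomial matrix and $f$ a real polynomial row. If $f(\ddt)\xi=0$ for every smooth $\xi$ with $P(\ddt)\xi=0$, then $f=\tau P$ for a polynomial row $\tau$.
\item \cite{For75,Kai80} Every submodule of $\R[s]^{1\times k}$ has a row reduced basis. For such a basis $g_1,\dots,g_\nu$ and polynomials $\tau_i$, one has $\deg\sum_i\tau_ig_i=\max_i(\deg\tau_i+\deg g_i)$.
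\item (Kronecker form, \cite{Gan59}) Let $W(s)$ be a real pencil with $k$ rows and rank $k-j$. There are real polynomial rows $U_1,\dots,U_j$ of degrees $\varepsilon_1,\dots,\varepsilon_j$ with $U_iW=0$ and $\sum_i(\varepsilon_i+1)\le k$ which are row reduced and linearly independent at every $\lambda\in\Cx$.
\end{enumerate}
\end{lemma}

A \emph{law} of \eqref{sys} is a polynomial row $f=[a,\ b]\in\R[s]^{1\times(r+l+p)}$ such that
\[
f(\ddt)\zeta=a(\ddt)z+b(\ddt)v=0
\]
along all smooth solutions. We call $a$ its $z$-part. The laws form an $\R[s]$-module, and $\cL_d$ denotes the real vector space of laws of degree at most $d$. By Lemma~\ref{lm:std}(i), $f$ is a law if, and only if, there is a polynomial row $\tau$ with
\begin{equation}\label{law}
f(s)\begin{bmatrix}K&0\\0&I_l\\C&0\end{bmatrix}=\tau(s)\begin{bmatrix}sE-A&-B\end{bmatrix}.
\end{equation}
The next lemma writes a law as a chain of first-order equations whose auxiliary variables are functionals of $x$. It is a form of the shift-and-cut construction of Rapisarda and Willems \cite{RW97}.

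\begin{lemma}\label{lm:chain}
Let $f=\sum_{k=0}^df_ks^k\in\cL_d$. There are $\theta_0,\dots,\theta_{d+1}\in\row(E)$, with $\theta_0=\theta_{d+1}=0$, such that every solution of \eqref{sys} satisfies, almost everywhere,
\begin{equation}\label{chain}
\ddt(\theta_{k+1}x)-\theta_kx+f_k\zeta=0,\qquad k=0,\dots,d.
\end{equation}
\end{lemma}

\begin{proof}
Write $\tau=\sum_k\tau_ks^k$ in \eqref{law}, and put $\tau_{-1}=0$ and $\theta_k=\tau_{k-1}E$. The coefficient of $s^k$ in \eqref{law}, applied to $\col(x,u)$, gives $f_k\zeta=\theta_kx-\tau_k(Ax+Bu)$. This is \eqref{chain}, for every $k\ge0$. Now $\theta_k=0$ for large $k$, and $f_k=0$ for $k>d$. Downward induction gives $\theta_kx=0$ along all solutions for $k>d$. Hence $\theta_{d+1}$ may be replaced by zero.
\end{proof}

To treat finite frequencies and $\infty$ together, define
\[
\cS_d=\Big\{\frac{a(s)}{(s+1)^d}\ \Big|\ [a,\ b]\in\cL_d\Big\},\qquad
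\rho_d(\lambda)=\dim\spn_{\Cx}\{\phi(\lambda)\mid\phi\in\cS_d\},\quad\lambda\in\Lambda .
\]
The value of $a(s)/(s+1)^d$ at $\infty$ is the coefficient of $s^d$ in $a$. Multiplying laws by $s+1$ shows that $\cS_0\subseteq\cS_1\subseteq\cdots$. Let $\bar\rho_d$ be the dimension of the span of $\cS_d$ over $\R(s)$, so that $\rho_d(\lambda)\le\bar\rho_d$. The indices in our results are
\begin{equation}\label{indices}
d_i=\min\{d\ge0\mid\rho_d(\lambda)\ge i\ \text{ for all }\lambda\in\Lambda\},\qquad i=1,\dots,r,
\end{equation}
with $\min\emptyset=\infty$. They can be read off a row reduced basis $g_1,\dots,g_\nu$ of the module of laws. Let its degrees be $\kappa_1\le\dots\le\kappa_\nu$, and let $\gamma_i\in\cS_{\kappa_i}$ be the $z$-part of $g_i$ divided by $(s+1)^{\kappa_i}$. By Lemma~\ref{lm:std}(ii), the elements of $\cS_d$ are the sums $\sum_{\kappa_i\le d}\tau_i(s)(s+1)^{\kappa_i-d}\gamma_i$ with $\deg\tau_i\le d-\kappa_i$. Therefore
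\begin{equation}\label{basis}
\rho_d(\lambda)=\rank\,[\gamma_i(\lambda)]_{\kappa_i\le d},\qquad \bar\rho_d=\rank\,[\gamma_i]_{\kappa_i\le d}.
\end{equation}
In particular, if $d_i$ is finite, then $i\le\nu$ and $\kappa_i\le d_i$.

The following lemma expresses the existence of an observer in terms of laws. For $E=I$, statement (iii) is a reformulation of the conditions in \cite{Dar00}. The passage from (iii) to an observer is the one used in \cite{Dar00,JBT}.

\begin{lemma}\label{lm:obs}
The following statements are equivalent:
\begin{enumerate}[(i)]
\item System \eqref{sys} has a functional ODE observer.
\item There are a stable $N_0\in\R^{r\times r}$ and matrices $L,M$ such that the rows of $[sI-N_0,\ -L-sM]$ are laws.
\item $\rho_1(\lambda)=r$ for all $\lambda\in\Lambda$.
\end{enumerate}
If (ii) holds, an observer of order $r$ is
\begin{equation}\label{obs2}
\dot w=N_0w+(N_0M+L)v,\qquad\hat z=w+Mv.
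\end{equation}
\end{lemma}

\begin{proof}
(i) $\Rightarrow$ (ii): Let $\mathcal E$ be the set of errors produced by smooth solutions of \eqref{sys} and \eqref{obs}. It is a vector space, invariant under differentiation and time shifts. By (b), the map $e\mapsto e(0)$ is an isomorphism of $\mathcal E$ onto a subspace $\mathcal W\subseteq\R^r$. Hence $N_0e(0):=\dot e(0)$ defines a linear map of $\mathcal W$ into itself. Shift invariance gives $\dot e=N_0e$ for all $e\in\mathcal E$, and this map is stable by (a). Extend it by $-I$ on a complement of $\mathcal W$.

The zero solution of \eqref{sys} produces the errors $R\exp(Nt)w(0)$, so $RN=N_0R$. Consequently, every smooth solution satisfies
\[
0=\dot e-N_0e=(RH-N_0M)v+M\dot v-\dot z+N_0z .
\]
This is (ii) with $L=RH-N_0M$.

(ii) $\Rightarrow$ (i): Apply Lemma~\ref{lm:chain} with $d=1$ to each row. Along any solution, $z-Mv$ agrees almost everywhere with a locally absolutely continuous function $\omega$ satisfying $\dot\omega=N_0z+Lv=N_0\omega+(N_0M+L)v$. The error of \eqref{obs2} thus agrees almost everywhere with $w-\omega$, which solves $\dot e=N_0e$. Both (a) and (b) follow.

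(ii) $\Leftrightarrow$ (iii): If $N_0$ is stable, then $(sI-N_0)/(s+1)$ is invertible on $\Lambda$, so (ii) implies (iii). Conversely, assume (iii) and stack a basis of $\cL_1$. Since $\rho_1(\infty)=r$, constant row operations bring its $z$-part to the form $\col(sI-N_1,N_2)$ with $N_2$ constant. This pencil has full column rank on $\Cp$. By the Hautus test, $N_0=N_1-ZN_2$ is stable for some $Z$. Multiplying the stack by $[I,\ Z]$ gives (ii).
\end{proof}

From now on we assume
\begin{equation}\label{norm}
\cS_0=\{0\}.
\end{equation}
For $E=I$ this means $\rank\col(K,C)=r+\rank C$. The assumption corresponds to Step~2 of the design in \cite{JBT} and loses no generality. Indeed, after a change of coordinates in $z$, we have $z=\col(z',z'')$, where $\cS_0$ is spanned by the unit rows belonging to $z''$. Then $z''=Dv$ for a constant $D$, and substituting this into a law does not raise its degree. Thus deleting $z''$ lowers every $\rho_d(\lambda)$ by exactly $\dim z''$. The same holds in every extended system, so by Lemma~\ref{lm:obs}(iii) the deletion does not change $\sigma(\alpha)$. Extended systems are not required to satisfy \eqref{norm}.

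\begin{definition}
A family $\phi_1\in\cS_{\delta_1},\dots,\phi_j\in\cS_{\delta_j}$ is \emph{admissible}, of size $j$ and weight $\delta_1+\dots+\delta_j$, if $\phi_1(\lambda),\dots,\phi_j(\lambda)$ are linearly independent for every $\lambda\in\Lambda$. The empty family is admissible.
\end{definition}

By \eqref{norm}, every $\delta_i$ in an admissible family is positive. The last lemma is a general position argument. A related dichotomy, in which one extra row is needed when a rank deficiency is the same at all frequencies, appears in \cite[Lem.~3]{Fer26b}.

\begin{lemma}\label{lm:extend}
Let $\phi_1,\dots,\phi_{i-1}$ be admissible. If $d\ge d_i$ and $\bar\rho_d\ge i+1$, then there is $\phi_i\in\cS_d$ such that $\phi_1,\dots,\phi_i$ is admissible.
\end{lemma}

\begin{proof}
Let $\psi_1,\dots,\psi_k$ be a real basis of $\cS_d$. Let $\Phi(s)$ be the rational matrix whose $h$th row lists the $i\times i$ minors of $\col(\phi_1,\dots,\phi_{i-1},\psi_h)$. For $c\in\Cx^{1\times k}$ and $\lambda\in\Lambda$, the row $\sum_hc_h\psi_h(\lambda)$ lies in the span of $\phi_1(\lambda),\dots,\phi_{i-1}(\lambda)$ if, and only if, $c\,\Phi(\lambda)=0$. Since $\rho_d(\lambda)\ge i$, we have $\Phi(\lambda)\ne0$ on $\Lambda$. The same reasoning over $\R(s)$ gives $\rank\Phi\ge\bar\rho_d-(i-1)\ge2$.

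Hence $\Omega=\{\lambda\in\Cx\setminus\{-1\}\mid\rank\Phi(\lambda)\ge2\}$ has a finite complement. The variety
\[
\{(\lambda,c)\in\Omega\times\Cx^{1\times k}\mid c\,\Phi(\lambda)=0\}
\]
has dimension at most $1+(k-2)$, so its projection to $\Cx^{1\times k}$ lies in a proper algebraic subset. Each of the finitely many points of $\Lambda\setminus\Omega$ excludes a further proper linear subspace of rows $c$. All excluded rows are therefore zeros of a single nonzero polynomial. Such a polynomial does not vanish on all of $\R^{1\times k}$. Choose a real $c$ at which it is nonzero, and set $\phi_i=\sum_hc_h\psi_h$.
\end{proof}

\section{Sensor counts for observer design}\label{sec:main}

With the indices \eqref{indices}, set
\begin{equation}\label{jalpha}
j_\alpha=\max\{j\in\{0,\dots,r\}\mid d_1+\dots+d_j\le r+\alpha\}.
\end{equation}

\begin{theorem}\label{thm:main}
Let system \eqref{sys} satisfy \eqref{norm}, and let $\alpha\ge0$.
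\begin{enumerate}[(a)]
\item The number $r-\sigma(\alpha)$ is the largest size of an admissible family of weight at most $r+\alpha$.
\item We have $r-j_\alpha\le\sigma(\alpha)\le r-j_\alpha+1$.
\item If $\col(sE-A,C)$ has full row rank, in particular if $sE-A$ is regular and $p=0$, then $\sigma(\alpha)=r-j_\alpha$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $q=r+\alpha$. Steps 1 to 3 prove (a), Step 4 proves (b), and Step 5 proves (c).

\textbf{Step 1:} We obtain an admissible family by eliminating the new variables from an observer. Suppose that an extended system with $\sigma$ new sensors has an observer. By Lemma~\ref{lm:obs}, there are a stable $N_0\in\R^{q\times q}$ and pencils $Q,Q_+$ such that all smooth solutions satisfy
\[
P_1(\ddt)z+P_2(\ddt)z_++Q(\ddt)v+Q_+(\ddt)y_+=0,\qquad\text{where }[P_1,\ P_2]=sI-N_0 .
\]
The pencil $W=[P_2,\ Q_+]$ has $q$ rows and $\alpha+\sigma$ columns. Lemma~\ref{lm:std}(iii) provides rows $U_1,\dots,U_j$ with
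\[
U_iW=0,\qquad j\ge r-\sigma,\qquad\sum_i(\varepsilon_i+1)\le q .
\]
If $W$ has no columns, these are the unit rows. Each $U_i[P_1,\ Q]$ is a law of the original system of degree at most $\varepsilon_i+1$. Thus $\phi_i=U_iP_1/(s+1)^{\varepsilon_i+1}$ lies in $\cS_{\varepsilon_i+1}$. As $U_iP_2=0$,
\[
[\phi_i,\ 0]=\frac{U_i(s)}{(s+1)^{\varepsilon_i}}\cdot\frac{sI-N_0}{s+1}.
\]
At every point of $\Lambda$ the first factors are independent and the second factor is invertible. So $\phi_1,\dots,\phi_j$ is admissible, of size at least $r-\sigma$ and weight at most $q$.

\textbf{Step 2:} Conversely, take an admissible family of size $j$ and weight at most $q$, and put $\sigma=r-j$. We are to show that $\sigma(\alpha)\le\sigma$. This is known for $j=0$, so let $j\ge1$. In this step we write the family in first-order form.

Since the spaces $\cS_d$ increase, we may assume $\delta_1+\dots+\delta_j=q$. Let $f^i=[a^i,\ b^i]\in\cL_{\delta_i}$ be laws with $\phi_i=a^i/(s+1)^{\delta_i}$, and let $\theta^i_k$ be the rows given by Lemma~\ref{lm:chain}. Collect the rows $\theta^i_k$ with $1\le k\le\delta_i-1$ in a matrix $\Theta$. It has $q-j=\alpha+\sigma$ rows. Put $\vartheta=\Theta x$, with components $\vartheta^i_k=\theta^i_kx$. By \eqref{chain}, smooth solutions satisfy the $q$ equations
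\begin{equation}\label{first}
\dot\vartheta^i_{k+1}-\vartheta^i_k+f^i_k\zeta=0,\qquad1\le i\le j,\quad0\le k\le\delta_i-1,
\end{equation}
in which $\vartheta^i_0$ stands for $0$ and $\vartheta^i_{\delta_i}$ stands for $f^i_{\delta_i}\zeta$. We write them as
\begin{equation}\label{Pi}
\Pi(\ddt)\col(z,\vartheta)+Q(\ddt)v=0,
\end{equation}
where $\Pi(s)=s\Pi_1-\Pi_0$ has size $q\times(q+\sigma)$ and $Q$ is again a pencil.

The rows of $\Pi_1$ are the unit rows belonging to $\vartheta$ and the rows $[\phi_i(\infty),\ 0]$. Hence $\Pi_1$ has full row rank. Next, let $\lambda\in\Cp$ and $c\,\Pi(\lambda)=0$, with the entries $c^i_k$ of $c$ indexed as in \eqref{first}. The column of $\vartheta^i_k$ gives $c^i_k=\lambda c^i_{k-1}$, so $c^i_k=\lambda^kc^i_0$. The columns of $z$ then give $\sum_ic^i_0a^i(\lambda)=0$. Admissibility forces $c=0$. Thus $\Pi(\lambda)$ has full row rank on $\Cp$.

\textbf{Step 3:} We now choose the sensors. By Step 2, there is an invertible real $T$ with $\Pi(s)T=[sI_q-A_0,\ -B_0]$, and $(A_0,B_0)$ is stabilizable. Let $A_0+B_0F$ be stable. The set
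\[
\mathcal Y=\{Y\in\R^{(q+\sigma)\times q}\mid\Pi_1Y\text{ is invertible and }(\Pi_1Y)^{-1}\Pi_0Y\text{ is stable}\}
\]
contains $T\col(I,F)$ and is open. It therefore contains a matrix whose upper $q\times q$ block is invertible. It is also invariant under right multiplication by invertible matrices, so it contains a matrix of the form $Y=\col(I_q,X)$. Split $\Theta=\col(\Theta_1,\Theta_2)$ into blocks of $\alpha$ and $\sigma$ rows, and define
\begin{equation}\label{sensors}
K_+=\Theta_1,\qquad C_+=\Theta_2-X\col(K,K_+).
\end{equation}
Then $\col(z,\vartheta)=Y\col(z,z_+)+\col(0,y_+)$. Insert this into \eqref{Pi} and multiply by $(\Pi_1Y)^{-1}$. The result is statement (ii) of Lemma~\ref{lm:obs} for the extended system, with $N_0=(\Pi_1Y)^{-1}\Pi_0Y$. Hence $\sigma(\alpha)\le r-j$, and (a) is proved.

\textbf{Step 4:} Order an admissible family so that $\delta_1\le\dots\le\delta_j$. Then $\phi_1,\dots,\phi_i\in\cS_{\delta_i}$, and hence $d_i\le\delta_i$ for each $i$. If the weight is at most $q$, it follows that $j\le j_\alpha$. By (a), this gives the lower bound in (b).

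The upper bound is trivial for $j_\alpha\le1$. Otherwise, apply Lemma~\ref{lm:extend} successively for $i=1,\dots,j_\alpha-1$ with $d=d_{i+1}$. This is allowed because $d_{i+1}\ge d_i$ and $\bar\rho_{d_{i+1}}\ge i+1$. We obtain an admissible family of size $j_\alpha-1$ and weight $d_2+\dots+d_{j_\alpha}\le q$. By (a), $\sigma(\alpha)\le r-j_\alpha+1$.

\textbf{Step 5:} Assume that $\col(sE-A,C)$ has full row rank. For a law $[0,\ b_u,\ b_y]$, equation \eqref{law} reads $b_yC=\tau(sE-A)$ and $b_u=-\tau B$. Hence $\tau=0$, $b_y=0$ and $b_u=0$. So only the zero law has zero $z$-part, and $\gamma_1,\dots,\gamma_\nu$ are independent over $\R(s)$. By \eqref{basis}, $\bar\rho_d$ is the number of indices $i$ with $\kappa_i\le d$.

Let $h$ be the largest $i\in\{1,\dots,j_\alpha\}$ with $\bar\rho_{d_i}=i$, and let $h=0$ if there is none. If $h\ge1$, then $g_1,\dots,g_h$ are exactly the basis rows of degree at most $d_h$. Since $\rho_{d_h}(\lambda)\ge h$ on $\Lambda$, \eqref{basis} shows that $\gamma_1,\dots,\gamma_h$ is admissible. Its weight is $\kappa_1+\dots+\kappa_h\le d_1+\dots+d_h$.

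For $h<i\le j_\alpha$ we have $\bar\rho_{d_i}\ge i+1$, so Lemma~\ref{lm:extend} applies with $d=d_i$. This extends the family to size $j_\alpha$, with weight at most $d_1+\dots+d_{j_\alpha}\le q$. Now (c) follows from (a) and (b).
\end{proof}

For state-space systems the count can be expressed through classical invariants.

\begin{theorem}\label{thm:ss}
Let $E=I_n$ and $r\ge1$, let $B$ be arbitrary, and let $\col(K,C)$ have full row rank.
\begin{enumerate}[(a)]
\item If $p=0$ and $A$ is stable, then
\[
\sigma(\alpha)=r-\max\{j\le r\mid\kappa_1+\dots+\kappa_j\le r+\alpha\},
\]
where $\kappa_1\le\dots\le\kappa_r$ are the observability indices of $(A,K)$.
\item Let $p=0$, and let $\mu$ be the largest geometric multiplicity of an eigenvalue of $A$ in $\Cp$, with $\mu=0$ for stable $A$. Then
\[
\sigma(0)\le\Big\lceil\frac{r(n-r)}n\Big\rceil+\mu\le\Big\lceil\frac n4\Big\rceil+\mu .
\]
\item Let $p\ge0$, $n>r+2p$ and $\kappa=\lfloor n/(r+p)\rfloor$. For generic $(A,C,K)$,
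\begin{equation}\label{generic}
\sigma(0)=\max\Big\{\Big\lceil\frac{r(\kappa-1)}\kappa\Big\rceil,\ \Big\lceil\frac{n-r}{\kappa+1}\Big\rceil-p\Big\}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1:} We identify the laws. Put $V=\col(K,C)$. For $f=[a,\ b_u,\ b_y]$ and $\eta=[a,\ b_y]$, equation \eqref{law} reads $\eta V=\tau(sI-A)$ and $b_u=-\tau B$. The first equation has a polynomial solution $\tau$ exactly when $\eta$ lies in the kernel of
\begin{equation}\label{hom}
\R[s]^{1\times(r+p)}\to\R^{1\times n},\qquad\sum_k\eta_ks^k\mapsto\sum_k\eta_kVA^k .
\end{equation}
This $\tau$ is unique, and its degree is less than that of $\eta$ if $\eta\neq0$. Thus $f\mapsto\eta$ identifies the laws with the kernel of \eqref{hom}. It preserves degrees, and $b_u$ does not contribute to leading coefficients.

The image of \eqref{hom} is finite dimensional, so $\nu=r+p$. A row reduced basis of the laws yields a $\nu\times\nu$ matrix $G(s)$ whose rows are a row reduced basis of the kernel. Computing $\dim\cL_d$ from \eqref{hom} and from Lemma~\ref{lm:std}(ii) gives
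\[
\rank\col(V,VA,\dots,VA^d)=\sum_i\min\{d+1,\kappa_i\}.
\]
Hence the $\kappa_i$ are the observability indices of $(A,V)$, and $\sum_i\kappa_i\le n$.

\textbf{Step 2:} Let $p=0$. The module $\R[s]^{1\times r}/\R[s]^{1\times r}G$ is isomorphic to the image of \eqref{hom}, on which $s$ acts as right multiplication by $A$. Therefore $r-\rank G(\lambda)$ is the corank of $A-\lambda I$ on the complexification of this invariant subspace. For $\lambda\in\Cp$, it is at most $\mu$. The rows $\gamma_i(\infty)$ are independent since $G$ is row reduced. By \eqref{basis},
\[
\kappa_i\le d_i\le\kappa_{i+\mu}\qquad\text{for }i+\mu\le r .
\]
For $\mu=0$, this and Theorem~\ref{thm:main}(c) give (a).

For (b), let $j=\lfloor r^2/n\rfloor$. The $j$ smallest $\kappa_i$ have sum at most $jn/r\le r$. If $j>\mu$, then $d_1+\dots+d_{j-\mu}\le r$. In any case $j_0\ge j-\mu$. Theorem~\ref{thm:main}(c) gives $\sigma(0)\le r-j+\mu=\lceil r(n-r)/n\rceil+\mu$, and $r(n-r)\le n^2/4$.

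\textbf{Step 3:} For (c), let $c_i\in\{1,\dots,\nu\}$ be congruent to $n+i$ modulo $\nu$. Reorder the rows $V_1,\dots,V_\nu$ of $V$ so that the rows of $K$ occupy the positions $c_1,\dots,c_r$. Put $o_{k\nu+c}=V_cA^k$ for $k\ge0$ and $1\le c\le\nu$. Suppose that $o_1,\dots,o_n$ are independent. Then $\kappa_i=\lfloor(n+i-1)/\nu\rfloor$, and there are unique relations
\begin{equation}\label{rel}
V_{c_i}A^{\kappa_i}=o_{n+i}=\sum_{h=1}^n\Gamma_{ih}o_h,\qquad i=1,\dots,\nu,
\end{equation}
where $\Gamma\in\R^{\nu\times n}$ depends rationally on $(A,V)$. By Step 1, the $i$th relation defines a law of degree $\kappa_i$. Let $a^i$ be its $z$-part.

Consider the further condition that $a^1,\dots,a^{r-1}$, homogenized to the degrees $\kappa_1,\dots,\kappa_{r-1}$, are independent at every point of the complex projective line. It says that certain binary forms, the maximal minors, have no common zero. By the theory of resultants it is Zariski open in $\Gamma$.

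Both conditions can be met. For any $\Gamma$, the pair
\[
V=[I_\nu,\ 0],\qquad A=\col([0,\ I_{n-\nu}],\Gamma)
\]
has $o_h=\mathbf e_h$ for $h\le n$ and produces this $\Gamma$ in \eqref{rel}. Choose the first $r-1$ relations to be $V_{c_i}A^{\kappa_i}=V_{c_{i+1}}$. Then $a^i=s^{\kappa_i}\mathbf e_i-\mathbf e_{i+1}$, and these rows are independent everywhere, including at $\infty$. Hence both conditions hold generically, and then the rows $a^i/(s+1)^{\kappa_i}\in\cS_{\kappa_i}$, $i\le r-1$, form an admissible family.

Let $j\le r$ be maximal with $\kappa_1+\dots+\kappa_j\le r$. Since $n>r+2p$, we have $\kappa_r\ge2$, so $j\le r-1$. Theorem~\ref{thm:main}(a) gives $\sigma(0)\le r-j$. Theorem~\ref{thm:main}(b) and $d_i\ge\kappa_i$ give the reverse inequality. Finally, the first $(\kappa+1)\nu-n$ of the $\kappa_i$ equal $\kappa$, and the others equal $\kappa+1$. Thus, for $0\le i\le r$,
\[
\kappa_1+\dots+\kappa_i=\max\{i\kappa,\ n-(\kappa+1)(\nu-i)\}.
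\]
With $i=r-\sigma$, this is at most $r$ exactly when $\sigma\ge r(\kappa-1)/\kappa$ and $\sigma+p\ge(n-r)/(\kappa+1)$. This proves \eqref{generic}.
\end{proof}

The last theorem shows that the uncertainty of one sensor in Theorem~\ref{thm:main}(b) is inherent in the problem.

\begin{theorem}\label{thm:hard}
Consider systems \eqref{sys} with rational coefficients that satisfy \eqref{norm}.
\begin{enumerate}[(a)]
\item The integer $j_0$ can be computed in polynomial time.
\item Deciding whether $\sigma(0)<r$ is NP-hard, even for $E=I$ and $l=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Only the spaces $\cL_d$ with $d\le r$ matter for $j_0$. For $f$ of degree at most $d$, the coefficients of $s^k$ with $k>d$ in \eqref{law} give the equations $\tau_{k-1}[E,\ 0]=\tau_k[A,\ B]$. Define
\[
\mathcal T_0=\{0\},\qquad\mathcal T_{h+1}=\{\xi\in\R^{1\times m}\mid\xi[E,\ 0]\in\mathcal T_h[A,\ B]\}.
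\]
For given $\tau_d$, these equations have a solution with $\tau_k=0$ for all $k\ge d+h$ if, and only if, $\tau_d\in\mathcal T_h$. The spaces $\mathcal T_h$ increase and are constant from $h=m$ on. So we may require $\deg\tau<d+m$ in \eqref{law}, and a basis of $\cL_d$ is obtained from a rational linear system of polynomial size.

Stack the $z$-parts of this basis. Then $\rho_d(\infty)$ is the rank of the coefficient of $s^d$, and $\min_{\lambda\in\Cp}\rho_d(\lambda)$ is the number of nonzero invariant factors without roots in $\Cp$. The Smith form over $\mathbb Q[s]$ is computable in polynomial time \cite{Vil95}, as are the Hurwitz determinants.

(b) L\"ofberg \cite{Lof26} proved that the following problem is NP-hard; see also \cite{ACNT26}. Given a rational square matrix $A_0$, a rational column $b_0$ and a rational matrix $C_0$, decide whether $A_0+b_0FC_0$ is stable for some real row $F=[F_1,\dots,F_k]$. Let $r$ be the size of $A_0$. Since $b_0FC_0$ has rank at most one,
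\[
\det(sI-A_0-b_0FC_0)=\chi_0(s)+\sum_{h=1}^kF_h\chi_h(s),
\]
where $\chi_0$ is monic of degree $r$ and $\deg\chi_h<r$ for $h\ge1$. These polynomials are computable in polynomial time. Consider the system
\begin{equation}\label{gadget}
z_i^{(r+1)}=0\quad(1\le i\le r),\qquad y_h^{(r)}=\chi_h(\ddt)z_1\quad(0\le h\le k).
\end{equation}
Take as states the derivatives of the $z_i$ of orders $0,\dots,r$ and those of the $y_h$ of orders $0,\dots,r-1$. This gives a system \eqref{sys} of polynomial size with $E=I$ and $l=0$.

By Lemma~\ref{lm:std}(i), the equations \eqref{gadget} generate its laws. They are row reduced, of degrees $r+1$ and $r$. Hence $\cS_d=\{0\}$ for $d<r$, and
\[
\cS_r=\Big\{\frac{\chi(s)}{(s+1)^r}\,\mathbf e_1\ \Big|\ \chi\in\spn_\R\{\chi_0,\dots,\chi_k\}\Big\}.
\]
A nonempty admissible family of weight at most $r$ is therefore a single element of $\cS_r$ without zeros in $\Lambda$. Such an element exists exactly when the span contains a stable polynomial of degree $r$, that is, when a stabilizing $F$ exists. By Theorem~\ref{thm:main}(a), $\sigma(0)=r-1$ in this case, and $\sigma(0)=r$ otherwise.
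\end{proof}

\begin{remark}
Let $p=0$ and $n=\kappa r$ with $\kappa\ge2$. Then \eqref{generic} equals $\lceil r(n-r)/n\rceil$, which is $\lceil n/4\rceil$ for $\kappa=2$. A generic set meets the open set of systems with stable $A$. So the bound $\lceil n/4\rceil$ for stable systems is attained for every even $n$, although an asymptotic estimator for such a system needs no sensor at all. For any $p$, the generic value \eqref{generic} equals $r$ exactly when $\kappa_1>r$, that is, when $n\ge(r+1)(r+p)$.
\end{remark}

\begin{remark}
The proof of Theorem~\ref{thm:main} is a design procedure. One selects laws as in Step 4 or Step 5, where almost every coefficient row $c$ works in Lemma~\ref{lm:extend}. One then forms the pencil $\Pi$ and solves a single state feedback problem. The sensors are given by \eqref{sensors} and the observer by \eqref{obs2}. Selecting rows of low degree subject to a rank condition at $\infty$ goes back to the minimal design problem \cite{WD73,For75}. Step 3 is a zero assignment by choice of outputs, in the spirit of \cite{KM76}.
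\end{remark}

\begin{remark}
The example in \cite[Rem.~5]{JBT} might seem to contradict Lemma~\ref{lm:obs}, since it presents a second-order observer for a scalar functional that obeys no first-order law. Its error is $[1,\ 1.366]\exp(A_1t)\xi$ with $A_1=\left[\begin{smallmatrix}-3&1\\2&-1\end{smallmatrix}\right]$ and arbitrary $\xi\in\R^2$. Property (b) holds only if the row is a left eigenvector of $A_1$, which requires reading $1.366$ as $(1+\sqrt3)/2$. With that value, $z$ obeys a stable first-order law.
\end{remark}

\section{Numerical illustration}\label{sec:num}

\begin{example}
Let $p=0$ and
\[
E=\begin{bmatrix}1&0&0&0\\0&1&0&0\\0&0&1&0\\0&0&0&0\end{bmatrix},\quad
A=\begin{bmatrix}0&1&0&0\\-1&0&1&0\\0&0&0&1\\0&0&1&0\end{bmatrix},\quad
B=\begin{bmatrix}0\\0\\0\\-1\end{bmatrix},\quad
K=\begin{bmatrix}1&0&0&0\\0&0&0&1\end{bmatrix}.
\]
The pencil is regular. The equations $z_2-\dot u=0$ and $\ddot z_1+z_1-u=0$ form a row reduced basis of the laws, with
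\[
\gamma_1=\Big[0,\ \frac1{s+1}\Big],\qquad\gamma_2=\Big[\frac{s^2+1}{(s+1)^2},\ 0\Big].
\]
The first row vanishes at $\infty$ and the second at $\pm\mathrm i$. Thus $d_1=2$ and $d_2=\infty$, and Theorem~\ref{thm:main}(c) gives $\sigma(0)=1$.

The sum of the two laws has the $z$-part $[s^2+1,\ 1]$ and gives an admissible family of weight $2$. With $\vartheta=x_2-x_3$, equations \eqref{first} become
\[
\dot\vartheta+z_1+z_2-u=0,\qquad\dot z_1-\vartheta-u=0 .
\]
Up to sign, $\det(\Pi(s)\col(I,X))=X_2s^2+s+X_2-X_1$, which is stable for $X=[0,\ 1]$. This yields the sensor $y_+=x_2-x_3-x_4$ and the observer
\[
\dot w=\begin{bmatrix}0&1\\-1&-1\end{bmatrix}w+\begin{bmatrix}1\\1\end{bmatrix}u+\begin{bmatrix}0\\1\end{bmatrix}y_+,\qquad
\hat z=w-\begin{bmatrix}0\\1\end{bmatrix}y_+ .
\]
Its error is $e=w-\col(x_1,x_2-x_3)$, and it satisfies $\dot e_1=e_2$ and $\dot e_2=-e_1-e_2$. A single sensor thus serves both for the position of an undamped oscillator and for the derivative of its input.
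\end{example}

\begin{example}
Take \eqref{gadget} with $r=2$, $\chi_0=s^2-1$ and $\chi_1=s$. These polynomials have no common root and $\deg\chi_0=2$, so $d_1=2$ and $j_0=1$. No polynomial $s^2+Fs-1$ is stable. By the proof of Theorem~\ref{thm:hard}, $\sigma(0)=2=r-j_0+1$. Hence both values in Theorem~\ref{thm:main}(b) occur.
\end{example}

\section{Conclusion}\label{sec:conc}

The number of freely designed sensors needed for a functional ODE observer is governed by a degree budget. Starting from a direct measurement of $z$, each law in an admissible family saves one sensor, and the degrees of these laws may add up to at most $r$. Each additional estimated functional raises the budget by one. The resulting index formula is exact for regular systems without preinstalled sensors and is correct to within one for all descriptor systems, while exact computation is NP-hard in general. If the sensors are confined to a prescribed subspace of accessible functionals, our lower bounds remain valid, but the construction may leave that subspace. The least number under such a restriction is left open.

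\end{document}
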